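\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Randomized Extremum Seeking-based Adaptive Control of Smooth ISS Loops: $L^2$ Tracking Bounds without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider modular adaptive tracking with $p$ unknown parameters, which lie in a known box, may enter nonlinearly, and may vary in time. The feedback is input-to-state stable (ISS) with respect to the estimation error, with a quadratic Lyapunov inequality. The estimator receives one exact value of a scalar cost per cycle. We design a randomized extremum seeking estimator for closed loops with $s>p/2$ derivatives, locally bounded uniformly in time. The expected energy of the tracking error then obeys the bound that the Lyapunov inequality gives for \emph{known} parameters, up to a factor arbitrarily close to one, an additive constant, and a term measuring the parameter variation. No excitation, convexity, repetition of the reference or resetting of the state is needed. For constant parameters and square-integrable deterministic disturbances, the error has finite energy and tends to zero almost surely. If $s>p$, a drift of speed $v$ adds $O(v)$ to the mean-square error, which is the optimal order for estimators updated once per cycle. The threshold $p/2$ is sharp: for $s<p/2$, the best worst-case energy of a model-free estimator over $K$ cycles is $K^{1-2s/p+o(1)}$.
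\end{abstract}

\section{Introduction}

Modular adaptive control splits the design in two. A robust feedback makes the tracking error $z$ input-to-state stable (ISS) with respect to the parameter estimation error, and a separate identifier supplies the estimate \cite{KKK}. For linear parameterizations and model-based identifiers the guarantees are well known. The convergence is global, $z$ has finite energy and tends to zero without persistent excitation, and slow parameter variations cause a small mean-square error \cite{KKK,IS}. For nonlinear parameterizations, the identifiers of \cite{LAS,TPL} either reach a prescribed precision or require a structure such as monotonicity.

Extremum seeking (ES) needs only measured values of a cost \cite{KW}. Benosman and Xia \cite{BX} proposed to use it as the identifier, so that no model-based filter is required and the form of the parameterization plays no role. Their guarantees are weaker than the classical ones. For constant parameters, the cost is treated as a fixed function of the estimate, the initial estimate must be close to the true value, and the dither leaves a residual error. For time-dependent parameters, the stated bounds are of practical type. The sequel \cite{BFX} adds a global Bayesian optimizer, again for a fixed cost, with a cumulative regret of order $\sqrt K$ over $K$ cycles, up to logarithms. Recent ES schemes remove the residual error for strongly convex static maps with a moving minimizer \cite{YDK}. In a tracking loop, however, the cost changes from one cycle to the next with the reference and the state. It is nonconvex, it may vanish on a whole surface, and it may carry no information for arbitrarily long periods.

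In this work we show that the classical guarantees can nevertheless be recovered from the cost alone, provided the loop is smooth. We start from the Lyapunov inequality of \cite{BX}, with a disturbance term $w\ge0$:
\[
\dot V\le-\|z\|^2+c\|\Delta(t)-\hD\|^2+w(t),\qquad V=z^TPz .
\]
Here $\Delta(t)$ lies in a known box of $\R^p$. If $\Delta(t)$ were known, this inequality would give $\int\|z\|^2\le V(z(0))+\int w$. Suppose that the loop has $s>p$ derivatives, locally bounded uniformly in time. For every $\alpha\in(0,1)$ we construct a randomized estimator, fed with one cost value per cycle, such that
\begin{equation}\label{eq:intro}
\E\int_0^T\|z\|^2dt\le\alpha^{-2}\Big(V(z(0))+\int_0^Tw\,dt\Big)+C\big(1+\mathrm{Var}_{[0,T]}\Delta\big)
\end{equation}
at the end $T$ of every cycle, where $\mathrm{Var}$ is the total variation. The constant $C$ depends on neither $T$ nor $z(0)$. For $p/2<s\le p$ the same holds with a fractional variation (Theorem \ref{thm:main}). If only almost sure convergence is wanted, the estimator needs no bounds on the loop (Theorem \ref{thm:universal}). For $s<p/2$, no model-free estimator updated once per cycle can ensure finite energy (Theorem \ref{thm:limit}). Finite energy is therefore available for any number of parameters, and the price of being model-free is a number of derivatives.

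Related questions are studied in online learning, where our estimation problem is an adversarial bandit with nonconvex smooth losses. The worst-case regret there grows as a power of the horizon \cite{Kl,ZQSJ}. Bounds that compare with $1+\varepsilon$ times the loss of the best action are known for finitely many actions \cite{AAGO,LST} and for linear losses \cite{IHSY}. Applied to a discretization of our problem, they leave a remainder that diverges as the mesh is refined. Theorem \ref{thm:est} gives such a bound for a nonconvex nonparametric class, with a remainder independent of the horizon. We know of no earlier bound of this kind, nor of one like \eqref{eq:intro} for a cost-only estimator.

The construction borrows several devices: a tree of exponential weights \cite{CGGG}, lower bounds on weights for following a moving target \cite{HW}, the freezing of unlikely actions \cite{AAGO,LST}, iterated outlier removal \cite{DV}, local polynomial models \cite{LWS}, and randomly shifted grids \cite{Ar}. The new step is Lemma \ref{lem:bias}. The resolution at which a cost can be estimated depends on its size, which is unknown and must be inferred from the same single measurement. The lemma shows that the resulting bias can be made one-sided, and Lemma \ref{lem:sums} shows that this costs a vanishing fraction of the measured cost.

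Section \ref{sec:pre} fixes the notation, and Section \ref{sec:model} describes the model and the robust controller. The estimator is designed in Section \ref{sec:ES} and connected to the plant in Section \ref{sec:closed}. Section \ref{sec:limits} gives the lower bounds, Section \ref{sec:ex} an example, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm. After an affine change of variables, the parameter box is $\D=[0,1/2]^p$. Fix an integer $s\ge1$. Let $\Pol$ be the space of polynomials on $\R^p$ of degree at most $2s-2$, and let $N=\dim\Pol$. We denote by $\Phi(\theta)\in\R^N$ the vector of monomials, so that $\|\Phi\|^2\le N$ on $\D$. For $f\in\Pol$, $|f|_c$ is the Euclidean norm of the coefficient vector.

\begin{definition}\label{def:adm}
A function $J:\D\to[0,1]$ is \emph{admissible} if
\begin{enumerate}
\item $|\sqrt{J(\theta)}-\sqrt{J(\theta')}|\le\|\theta-\theta'\|_\infty$ for all $\theta,\theta'\in\D$;
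\item for every box $Q\subset\D$ with sides at most $h$, there is a nonnegative $f\in\Pol$ with $|f|_c\le1$ and $|\sqrt J-\sqrt f|\le h^s$ on $Q$.
\end{enumerate}
\end{definition}

Admissibility is preserved under multiplication by a constant in $(0,1]$.

\begin{lemma}\label{lem:taylor}
Let $Z$ be a $C^s$ map from $\D$ to a Hilbert space. Then $\|Z\|^2/B$ is admissible for a constant $B$ that depends only on $p$, $s$ and a bound on the derivatives of $Z$ of order $0,\dots,s$.
\end{lemma}

\begin{proof}
The function $\|Z\|$ is bounded and Lipschitz. Let $Z_Q$ be the Taylor polynomial of degree $s-1$ at a point of $Q$. Then $\|Z_Q\|^2\in\Pol$ has bounded coefficients, and $|\,\|Z\|-\|Z_Q\|\,|\le\|Z-Z_Q\|=O(h^s)$ on $Q$.
\end{proof}

\begin{lemma}[Auerbach, see \cite{LT}]\label{lem:auer}
Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
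\end{lemma}

\section{Nonlinear system model with state and time dependent uncertainties}\label{sec:model}

Consider an input-output linearizable system with vector relative degree $r$ and no internal dynamics, written globally as
\begin{equation}\label{eq:model}
y^{(r)}=b(\xi)+A(\xi)u+\Delta b(t,\xi,\Delta(t))+d(t).
\end{equation}
Here $\xi\in\R^n$ collects the outputs and their derivatives, $A(\xi)$ is invertible, $d$ is a bounded disturbance, and $\Delta(t)\in\D$ is unknown. The function $\Delta b$ is available to the controller but not to the estimator. We suppose that
\begin{equation}\label{eq:lip}
\|\Delta b(t,\xi,\theta)-\Delta b(t,\xi,\theta')\|\le L(\xi)\|\theta-\theta'\|,\qquad\theta,\theta'\in\D,
\end{equation}
with a known smooth $L$. The reference $\xi_d(t)$ is bounded, and $z=\xi-\xi_d$.

\subsection{Robust controller design}

We use the Lyapunov redesign of \cite{BX,BFX}. Let $v_n(t,\xi)$ be a linear tracking law such that $y^{(r)}=v_n+a$ gives $\dot z=\tilde Az+\tilde Ba$ with $\tilde A$ Hurwitz. Let $\tilde A^TP+P\tilde A=-I$ and $V=z^TPz$, and apply
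\begin{equation}\label{eq:ctrl}
u=A^{-1}(\xi)\big[v_n-b(\xi)-\Delta b(t,\xi,\hD)-(1+L(\xi)^2)\tilde B^TPz\big].
\end{equation}
With $\sigma=\|\tilde B^TPz\|$ and $e_\Delta=\Delta-\hD$, we obtain
\begin{equation}\label{eq:issex}
\dot V\le-\|z\|^2+2\sigma(L\|e_\Delta\|+\|d\|)-2(1+L^2)\sigma^2\le-\|z\|^2+\tfrac12\|e_\Delta\|^2+\tfrac12\|d\|^2 .
\end{equation}

Only this inequality and smoothness will be used. We therefore consider any closed loop
\begin{equation}\label{eq:loop}
\dot z=F(t,z,\hD),\qquad z\in\R^n,\quad\hD\in\D .
\end{equation}
The true parameter, the reference and the disturbances are deterministic functions of time, absorbed in the first argument of $F$.

\begin{assumption}\label{as:iss}
There are $P>0$, $c\ge0$, a measurable $\Delta:[0,\infty)\to\D$ and a bounded measurable $w\ge0$ such that, for all $t\ge0$, $z\in\R^n$ and $\theta\in\D$,
\[
2z^TPF(t,z,\theta)\le-\|z\|^2+c\|\Delta(t)-\theta\|^2+w(t).
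\]
\end{assumption}

\begin{assumption}\label{as:smooth}
$F$ is measurable in $t$, and $C^s$ in $(z,\theta)$ on a neighborhood of $\R^n\times\D$. Its derivatives in $(z,\theta)$ of order $0,\dots,s$ are bounded on compact sets, uniformly in $t$.
\end{assumption}

\begin{remark}
By \eqref{eq:issex}, the loop \eqref{eq:model}, \eqref{eq:ctrl} satisfies Assumption \ref{as:iss} with $c=1/2$ and $w=\|d\|^2/2$. It satisfies Assumption \ref{as:smooth} if $\Delta b$ has the same regularity in $(t,\xi,\theta)$. The discontinuous sign feedbacks that \cite{BX} uses for unstructured terms are not covered. Here such a term, if it depends on time only, is treated as part of $d$.
\end{remark}

\subsection{Control objectives}

Fix any cycle length $t_f>0$ and any weight $\alpha\in(0,1)$, and let $t_k=kt_f$. The estimate is held at a value $\hD_k\in\D$ on $[t_k,t_{k+1})$. At time $t_{k+1}$ the estimator receives the number
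\begin{equation}\label{eq:cost}
J_k=V(z(t_{k+1}))+\alpha\int_{t_k}^{t_{k+1}}\|z\|^2dt .
\end{equation}
The state is never reset. We write $J_k(\theta)$ for the value that \eqref{eq:cost} would take if $\theta$ were applied from the actual state $z(t_k)$, so that $J_k=J_k(\hD_k)$.

We call \emph{data} the quantities $p,s,t_f,\alpha,P,c,\sup w$ and the bounds in Assumption \ref{as:smooth}. An estimator is \emph{model-free} if its design depends on the loop only through the data. It may be randomized, and $\E$ refers to its random draws. Our aim is a model-free estimator that bounds the energy of $z$ in terms of $w$ and of the variations
\[
\omega_k=\sup_{t_k\le t\le t_{k+1}}\|\Delta(t)-\Delta(t_k)\| .
\]
Without excitation $\Delta$ need not be identifiable, so convergence of $\hD_k$ to $\Delta$ is not an objective.

\section{Multi-scale ES-based uncertainties estimation}\label{sec:ES}

The estimator has the three usual parts of an ES loop: a dither, a demodulator and an integrator. Its state is a probability distribution on $\D$, which serves both as the estimate and as the dither. In this section $J_k(\cdot)$ is an arbitrary sequence of nonnegative costs.

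\subsection{Tuning parameters and state}

Fix $\varepsilon,\beta\in(0,1]$ and $\delta\in(0,1/3)$. For $i,j\ge1$ set
\begin{gather*}
\kappa=\frac{\varepsilon}{40(N+1)},\qquad m_i=\frac{\kappa\,2^{-pi}}{2i^2},\qquad\gamma_i=4^{-p}m_i^2,\qquad\eta_i=\eta_02^{(\beta+\delta)i},\\
Y_j^-=4^{-(1-\delta)j},\qquad Y_j^+=4^{-(1-2\delta)j},\qquad c_\delta=\Big(\ln\frac{1-\delta}{1-2\delta}\Big)^{-1}.
\end{gather*}
The integer $j_0\ge4$ is large enough for the estimates below, and depends only on $p,s,\varepsilon,\delta$. The gain $\eta_0>0$ and the depths $\ell_k\ge j_0$ must satisfy
\begin{equation}\label{eq:star}
\eta_jY_j^+2^{pj/s}\le2^{-\delta j}\qquad(j_0\le j\le\ell_k).
\end{equation}
When $\beta<2-p/s$, we use the \emph{standard tuning}
\begin{equation}\label{eq:std}
\delta=\frac{2-p/s-\beta}{6},\qquad\eta_0=1,\qquad\ell_k=j_0+\lceil3\log_2(k+1)\rceil .
\end{equation}
It satisfies \eqref{eq:star} with equality, and it gives $Y^+_{\ell_k}\le(k+1)^{-2}$. This is the only place where $s>p/2$ is used.

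The measurement passes through a window $\psi_j$ and a correction $\zeta_j$:
\begin{align*}
\psi_j(y)&=y\,\one\{Y_j^-\le y\le Y_j^+\},\\
\zeta_j(y)&=\frac4j\psi_j(y)+y\,\one\{Y_j^-\le y\le j^5Y_j^-\}+2\min(y,Y_j^+)\,\one\{y>j^{-5}Y_j^+\}.
\end{align*}
For $j\ge j_0$ we have $j^5Y_j^-\le Y_j^+$, and hence $\psi_j+\zeta_j\le5Y_j^+$ on $[0,\infty)$.

Before the first cycle, draw $\tau$ uniformly in $[0,1)^p$. The \emph{cells} of level $i\ge1$ are the nonempty sets $\D\cap(\tau+2^{-i}(a+[0,1)^p))$ with $a\in\mathbb Z^p$. The only cell of level $0$ is $\D$. The cells form a tree in which each cell has at most $2^p$ children. Let $S_i(\theta)$ be the cell of level $i$ that contains $\theta$, and let $[\theta]_i$ be its center. Because of the random shift,
\begin{equation}\label{eq:shift}
\Pr\{S_i(\theta)\ne S_i(\theta')\}\le\min(1,2^i\|\theta-\theta'\|_1)\le(2^i\|\theta-\theta'\|_1)^\beta .
\end{equation}
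A \emph{$j$-block} is a cell of level $\lceil j/s\rceil$. It is a union of cells of level $j$.

The state of the estimator assigns a weight $\pi(S)>0$ to each cell $S$ of level $i\ge1$. The weights of siblings sum to one and are initially equal. Only finitely many weights change in each cycle. We will maintain
\begin{equation}\label{eq:floor}
\pi(S)\ge\gamma_i\quad\text{for every cell $S$ of level $i\ge1$.}
\end{equation}
Let $\mu(S)$ be the product of the weights on the path from $\D$ to $S$. In cycle $k$ we write $\ell=\ell_k$ and regard $\mu$ as a probability on the set $\Omega$ of centers of the cells of level $\ell$. The integral of a function $g$ is denoted by $\mu(g)$.

\subsection{The dither and the demodulator}

We first discard the points at which a measurement would be too hard to interpret. For $\G\subset\Omega$ and a $j$-block $Q$, let
\[
M_{j,Q}=16^{-j}I+\frac1{\mu(Q)}\sum_{\theta\in\G\cap Q}\mu(\theta)\,\Phi([\theta]_j)\Phi([\theta]_j)^T .
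\]
Start with $\G=\Omega$. As long as some $\theta\in\G$ violates one of the conditions
\begin{align}
\mu(\G\cap S_i(\theta))&\ge m_i&&(1\le i\le\ell),\label{eq:G1}\\
\Phi([\theta]_j)^TM_{j,Q}^{-1}\Phi([\theta]_j)&\le j^3&&(j_0\le j\le\ell,\ Q\text{ the $j$-block of }\theta),\label{eq:G2}
\end{align}
delete it from $\G$. From now on $\G$ is the final set. All choices in the algorithm are made by fixed measurable rules.

For a $j$-block $Q$ that meets $\G$, let $\av{\cdot}$ denote the $\mu$-average over $\G\cap Q$. Write $f^{[j]}(\theta)=f([\theta]_j)$, and define a norm on $\Pol$ by
\[
\|f\|_{j,Q}=\av{|f^{[j]}|}+4^{-j}|f|_c .
\]

\begin{lemma}\label{lem:prune}
We have $\mu(\G)\ge1-2\kappa$. Moreover, for $j_0\le j\le\ell$ and every $j$-block $Q$ that meets $\G$,
\begin{equation}\label{eq:sup}
\max_{\G\cap Q}|f^{[j]}|\le j^3\|f\|_{j,Q},\qquad f\in\Pol .
\end{equation}
\end{lemma}

\begin{proof}
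The deletions caused by \eqref{eq:G1} in a given cell of level $i$ have total mass less than $m_i$. Their total over all cells is at most $\sum_i2^{pi}m_i\le\kappa$.

A deletion caused by \eqref{eq:G2} at $(j,Q)$ multiplies $\det M_{j,Q}$ by
\[
1-\frac{\mu(\theta)}{\mu(Q)}\Phi([\theta]_j)^TM_{j,Q}^{-1}\Phi([\theta]_j)\le e^{-j^3\mu(\theta)/\mu(Q)} .
\]
No deletion increases this determinant, which stays in $[16^{-jN},(N+1)^N]$. The mass deleted because of $(j,Q)$ is therefore at most $\mu(Q)Nj^{-3}\ln((N+1)16^j)$. The sum over $Q$ and over $j\ge j_0$ is at most $\kappa$ for large $j_0$.

Let $x$ be the left side of \eqref{eq:sup}. By \eqref{eq:G2}, the Cauchy--Schwarz inequality and $\mu(Q)\ge\mu(\G\cap Q)$,
\[
x^2\le j^3\big(16^{-j}|f|_c^2+\av{(f^{[j]})^2}\big)\le j^316^{-j}|f|_c^2+j^3x\av{|f^{[j]}|}.
\]
Hence $x\le j^3\av{|f^{[j]}|}+j^{3/2}4^{-j}|f|_c$.
\end{proof}

The dither distribution is $\nu=\mu(\cdot\,|\,\G)$. The demodulation signal is the kernel $\Gamma$ of the next lemma.

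\begin{lemma}\label{lem:kernel}
Let $j_0\le j\le\ell$, and let $Q$ be a $j$-block that meets $\G$. There are functions $\Gamma(\theta,X)$ and $\Lambda(\theta)\ge1$, defined for $\theta\in Q$ and $X\in\G\cap Q$ and constant in $\theta$ on the cells of level $j$, such that
\begin{equation}\label{eq:Lam}
|\Gamma(\theta,X)|\le\Lambda(\theta),\qquad\av\Lambda\le N+1,\qquad\max_{\G\cap Q}\Lambda\le1+Nj^3 .
\end{equation}
For every function $H$ on $\G\cap Q$, every $f\in\Pol$ and every $\theta\in Q$, they satisfy
\begin{equation}\label{eq:repro}
\big|\av{\Gamma(\theta,\cdot)H}-f^{[j]}(\theta)\big|\le(\Lambda(\theta)-1)\big(\av{|H-f^{[j]}|}+4^{-j}|f|_c\big).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:auer} to $\|\cdot\|_{j,Q}$. This gives a basis $f_1,\dots,f_N$ with coordinate functionals $f_l^*$. The map $f\mapsto(f^{[j]},4^{-j}f)$ embeds $\Pol$ isometrically in the $\ell^1$-sum of $L^1(\av\cdot)$ and $(\Pol,|\cdot|_c)$. Extending $f_l^*$ by the Hahn--Banach theorem, we find functions $\sigma_l$ on $\G\cap Q$ with
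\[
|\sigma_l|\le1,\qquad|f_l^*(f)-\av{\sigma_lf^{[j]}}|\le4^{-j}|f|_c .
\]
Put $\Gamma(\theta,X)=\sum_lf_l^{[j]}(\theta)\sigma_l(X)$ and $\Lambda=1+\sum_l|f_l^{[j]}|$. Then \eqref{eq:Lam} follows from $\|f_l\|_{j,Q}=1$ and \eqref{eq:sup}. The difference on the left of \eqref{eq:repro} equals $\sum_lf_l^{[j]}(\theta)(\av{\sigma_lH}-f_l^*(f))$, which gives the last claim.
\end{proof}

\subsection{The algorithm}

Put $Y(\theta)=4^{-j_0}J_k(\theta)$. Cycle $k$ consists of the following steps.

\begin{enumerate}
\item \emph{Dither.} Compute $\G$, draw $X$ from $\nu$, apply $\hD_k=X$, and measure $y=Y(X)$.

\item \emph{Demodulation.} Independently of $X$, select $j\in\{j_0,\dots,\ell\}$ with probability $j^{-2}$. With the remaining probability, leave the state unchanged. Let $Q$ be the $j$-block of $X$, and let $\chi_j(\theta)=\mu(\G\cap S_j(\theta))/\mu(S_j(\theta))$. Define
\begin{equation}\label{eq:g}
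g_j(\theta)=\frac{\chi_j(\theta)}{\nu(Q)}\big[\psi_j(y)\Gamma(\theta,X)-\zeta_j(y)\Lambda(\theta)\big]\quad(\theta\in Q),
\end{equation}
and $g_j=0$ outside $Q$. Put $g=c_\delta\,j\,g_j$. This function is constant on the cells of level $j$.

\item \emph{Integration.} For $S$ of level $j$, let $R(S)$ be the value of $g$ on $S$. For $i=j,\dots,1$ and each cell $S'$ of level $i-1$, with children $S$, set
\[
R(S')=-\frac1{\eta_i}\ln\sum_S\pi(S)e^{-\eta_iR(S)},\qquad\tilde\pi(S)=\pi(S)e^{-\eta_i(R(S)-R(S'))}.
\]
Raise each $\tilde\pi(S)<\gamma_i$ to $\gamma_i$, taking the required mass from the sibling with the largest $\tilde\pi$. The result is the new weight $\pi^+(S)$. The weights of levels greater than $j$ are unchanged.
\end{enumerate}

The factor $\chi_j$ converts $\mu$-integrals into averages over $\G$. If $H$ is constant on the cells of level $j$, then
\begin{equation}\label{eq:chi}
\mu(\one_Q\chi_jH)=\mu(\G)\,\nu(Q)\av H .
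\end{equation}
With \eqref{eq:Lam}, this gives
\begin{equation}\label{eq:L1}
\mu(|g_j|)\le(N+1)\big(\psi_j(y)+\zeta_j(y)\big).
\end{equation}
Further, $g_j$ vanishes on the cells of level $j$ that miss $\G$, and $\nu(Q)\ge m_{\lceil j/s\rceil}$ by \eqref{eq:G1}. So \eqref{eq:Lam} and \eqref{eq:star} give, for every $y\ge0$ and for large $j_0$,
\begin{equation}\label{eq:Linf}
\eta_j\sup|g|\le\frac{5c_\delta\,j(1+Nj^3)\,\eta_jY_j^+}{m_{\lceil j/s\rceil}}=O(j^62^{-\delta j})\le\kappa .
\end{equation}

\subsection{Analysis}

As a Lyapunov function for the estimator we use
\[
W(\theta)=\sum_{i\ge1}\frac1{\eta_i}\ln\frac1{\pi(S_i(\theta))}.
\]
Since the gains $\eta_i$ grow geometrically, \eqref{eq:floor} makes $W$ bounded, although it involves all scales.

\begin{lemma}\label{lem:update}
Step 3 preserves \eqref{eq:floor}, whatever the measurement $y\ge0$. For every $\theta\in\D$,
\[
W^+(\theta)-W(\theta)\le g(\theta)-\mu(g)+9\kappa\,\mu(|g|).
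\]
\end{lemma}

\begin{proof}
Let $S$ be a cell of level at most $j$, and let $\mu_S$ be $\mu$ conditioned on $S$. We have $\eta_i\le\eta_j$ for $i\le j$. Jensen's inequality and induction from level $j$ toward the root thus give $R(S)\le\mu_S(g)$ and $e^{-\eta_jR(S)}\le\mu_S(e^{-\eta_jg})$. Using \eqref{eq:Linf} and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
\begin{equation}\label{eq:R}
\mu_S(g)-\kappa\,\mu_S(|g|)\le R(S)\le\mu_S(g).
\end{equation}
Passing from $\pi$ to $\tilde\pi$ therefore changes $W(\theta)$ by
\[
\sum_{i=1}^j\big[R(S_i(\theta))-R(S_{i-1}(\theta))\big]=g(\theta)-R(\D)\le g(\theta)-\mu(g)+\kappa\,\mu(|g|).
\]

Now let $S$ have level $i\in\{1,\dots,j\}$. If $S$ misses $\G$, then $R(S)=0$. Otherwise $\mu(S)\ge m_i$. In both cases \eqref{eq:R} gives $|R(S)|\le2\mu(|g|)/m_i$, and the same bound holds for the parent of $S$. Since $\pi(S)\ge\gamma_i$, it follows that
\[
\gamma_i-\tilde\pi(S)\le\gamma_i\min\{1,\,4\eta_i\mu(|g|)/m_i\}.
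\]
There are at most $2^p$ siblings, and the largest has weight at least $2^{-p}$. It thus loses a fraction $x\le\min\{m_i^2,\,4\eta_im_i\mu(|g|)\}\le1/2$ of its weight, and stays above $\gamma_i$. No other weight decreases. As $-\ln(1-x)\le2x$, passing from $\tilde\pi$ to $\pi^+$ adds at most $8\sum_im_i\mu(|g|)\le8\kappa\mu(|g|)$ to $W(\theta)$.
\end{proof}

The next lemma says that, on average, $g_j$ hardly overestimates the cost at any point, while its $\mu$-integral recovers the part of the measured cost that lies in the window. Expectations in the lemma are over $X$ only, and $\bar g_j=\E g_j$.

\begin{lemma}\label{lem:bias}
Let $J_k(\cdot)$ be admissible and let $j_0\le j\le\ell$. Then
\begin{align}
\bar g_j(\theta)&\le(1+1/j)\,Y(\theta)\,\one\{Y_j^-\le Y(\theta)\le4Y_j^+\},\qquad\theta\in\D,\label{eq:up}\\
\mu(\bar g_j)&\ge(1-2\kappa)\,\E\psi_j(y)-2(N+1)\,\E\zeta_j(y).\label{eq:low}
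\end{align}
\end{lemma}

\begin{proof}
We drop the index $j$ from $Y_j^\pm$, $\psi_j$, $\zeta_j$ and $\chi_j$. On a block that misses $\G$ we have $\bar g_j=0$. Fix a $j$-block $Q$ that meets $\G$, and put
\[
\bar Y=\av Y,\qquad Y_{\max}=\max_{\G\cap Q}Y,\qquad\bar\psi=\av{\psi(Y)},\qquad\bar\zeta=\av{\zeta(Y)}.
\]
By \eqref{eq:g},
\begin{equation}\label{eq:gbar}
\bar g_j(\theta)=\chi(\theta)\big[\av{\Gamma(\theta,\cdot)\psi(Y)}-\bar\zeta\Lambda(\theta)\big],\qquad\theta\in Q .
\end{equation}

The function $Y$ is admissible. Let $f$ be its polynomial on $Q$ from Definition \ref{def:adm}. The sides of $Q$ are at most $2^{-j/s}$, so $|\sqrt Y-\sqrt{f^{[j]}}|\le2\cdot2^{-j}$ on $Q$. Hence
\[
|Y-f^{[j]}|\le4\cdot2^{-j}\sqrt Y+4\cdot4^{-j}\le Y/j+(4j+4)4^{-j}.
\]
For large $j_0$, this gives
\begin{equation}\label{eq:approx}
|Y-f^{[j]}|+4^{-j}\le Y/j+Y^-\quad\text{on }Q .
\end{equation}
In particular $\|f\|_{j,Q}\le(1+1/j)\bar Y+Y^-$. By \eqref{eq:sup} and \eqref{eq:approx}, $(1-1/j)Y_{\max}\le j^3\|f\|_{j,Q}+Y^-$. Since $j\ge4$, we conclude that
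\begin{equation}\label{eq:Ymax}
Y_{\max}\le2j^3(\bar Y+Y^-).
\end{equation}

We claim that one of the choices $\tilde f=0$ and $\tilde f=f$ satisfies
\begin{equation}\label{eq:claim}
\av{|\psi(Y)-\tilde f^{[j]}|}+4^{-j}|\tilde f|_c\le\bar\zeta .
\end{equation}

\emph{Case 1: $\bar Y<jY^-$.} By \eqref{eq:Ymax}, $Y_{\max}\le j^5Y^-$. The second term of $\zeta(Y)$ then dominates $\psi(Y)$ on $\G\cap Q$. Take $\tilde f=0$.

\emph{Case 2: $\bar Y\ge jY^-$ and $Y_{\max}>Y^+$.} By \eqref{eq:Ymax}, $Y_{\max}\le4j^3\bar Y$. Therefore
\[
a:=\av{\min(Y,Y^+)}\ge\frac{Y^+\bar Y}{Y_{\max}}\ge\frac{Y^+}{4j^3}\ge2j^{-5}Y^+ .
\]
The points where $Y\le j^{-5}Y^+$ contribute at most $a/2$ to this average. The third term of $\zeta$ thus gives $\bar\zeta\ge a\ge\bar\psi$. Take $\tilde f=0$.

\emph{Case 3: $\bar Y\ge jY^-$ and $Y_{\max}\le Y^+$.} Now $0\le Y-\psi(Y)\le Y^-$ on $\G\cap Q$, so $\bar\psi\ge3\bar Y/4$. The first term of $\zeta$ gives
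\begin{equation}\label{eq:case3}
\bar\zeta\ge3\bar Y/j\ge3Y^- .
\end{equation}
Take $\tilde f=f$. By \eqref{eq:approx}, the left side of \eqref{eq:claim} is at most $\bar Y/j+2Y^-\le3\bar Y/j$. This proves the claim.

Combining \eqref{eq:repro}, \eqref{eq:gbar} and \eqref{eq:claim}, we have on $Q$
\begin{equation}\label{eq:two}
\chi\big[\tilde f^{[j]}-(2\Lambda-1)\bar\zeta\big]\le\bar g_j\le\chi\big[\tilde f^{[j]}-\bar\zeta\big].
\end{equation}
By \eqref{eq:claim}, $\av{\tilde f^{[j]}}\ge\bar\psi-\bar\zeta$. The first inequality in \eqref{eq:two}, with \eqref{eq:chi} and \eqref{eq:Lam}, then gives
\[
\mu(\one_Q\bar g_j)\ge\mu(\G)\nu(Q)\big[\bar\psi-2(N+1)\bar\zeta\big].
\]
Summing over $Q$ and using Lemma \ref{lem:prune} yields \eqref{eq:low}.

The right side of \eqref{eq:two} is nonpositive in Cases 1 and 2. In Case 3 it is at most $\chi(\theta)[(1+1/j)Y(\theta)-2Y^-]$, by \eqref{eq:approx} and \eqref{eq:case3}. If this is positive, then $Y(\theta)\ge Y^-$ and $S_j(\theta)$ contains a point of $\G$. The latter implies $\sqrt{Y(\theta)}\le\sqrt{Y^+}+2^{-j}\le2\sqrt{Y^+}$. This proves \eqref{eq:up}.
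\end{proof}

\begin{lemma}\label{lem:sums}
For large $j_0$ and all $0\le y\le4^{-j_0}$, with sums over $j\ge j_0$,
\[
\Big|\sum_j\frac{c_\delta}j\psi_j(y)-y\Big|\le\kappa y,\qquad\sum_j\frac{c_\delta}j\one\{Y_j^-\le y\le4Y_j^+\}\le1+\kappa,\qquad\sum_j\frac{c_\delta}j\zeta_j(y)\le\kappa y .
\]
\end{lemma}

\begin{proof}
The case $y=0$ is trivial, so let $y=4^{-x}$ with $x\ge j_0$. The condition $Y_j^-\le y\le Y_j^+$ reads $x/(1-\delta)\le j\le x/(1-2\delta)$. All these indices are at least $j_0$, and the sum of $c_\delta/j$ over them is $1+O(1/x)$. Replacing $Y_j^+$ by $4Y_j^+$ adds $O(1)$ indices. This proves the first two bounds.

For the third, the terms $4\psi_j/j$ contribute $O(y/x)$. Each of the conditions $Y_j^-\le y\le j^5Y_j^-$ and $j^{-5}Y_j^+<y\le Y_j^+$ holds for $O(\ln x)$ indices, all of order $x$. These contribute $O(y\ln x/x)$. Finally, the indices with $Y_j^+<y$ exceed $x$, and they contribute a geometric series with sum $O(y/x)$.
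\end{proof}

We now arrive at the main property of the estimator.

\begin{theorem}\label{thm:est}
Assume \eqref{eq:star}. Let each function $J_k(\cdot)\ge0$ be determined by the draws made before cycle $k$, and let it be admissible for $k\ge k_0$. Then, for every deterministic sequence $\theta_k\in\D$ and every $K>k_0$,
\[
\E\sum_kJ_k(\hD_k)\le(1+\varepsilon)\,\E\sum_kJ_k(\theta_k)+\frac C{\eta_0}\Big(1+\sum_k\|\theta_{k+1}-\theta_k\|^\beta\Big)+C\sum_kY_{\ell_k}^+ .
\]
The sums run over $k_0\le k<K$, and $C$ depends only on $p,s,\varepsilon,\beta,\delta$. In particular, if $\beta<2-p/s$, the standard tuning gives
\begin{equation}\label{eq:oracle}
\E\sum_kJ_k(\hD_k)\le(1+\varepsilon)\,\E\sum_kJ_k(\theta_k)+C_\varepsilon\Big(1+\sum_k\|\theta_{k+1}-\theta_k\|^\beta\Big),
\end{equation}
where $C_\varepsilon\ge1$ depends only on $p,s,\varepsilon,\beta$.
\end{theorem}

\begin{proof}
Fix $k\ge k_0$ and condition on the past. By Lemma \ref{lem:update} and the law of $j$,
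\[
\E\big[W_{k+1}(\theta)-W_k(\theta)\big]\le\sum_{j=j_0}^\ell\frac{c_\delta}j\big[\bar g_j(\theta)-\mu(\bar g_j)+9\kappa\,\E\mu(|g_j|)\big].
\]
If $y\ge Y_\ell^+$, then $\psi_j(y)=0$ for $j>\ell$. So in all cases $\sum_{j\le\ell}(c_\delta/j)\psi_j(y)\ge(1-\kappa)y-Y_\ell^+$. Take $j_0\ge1/\kappa$. By \eqref{eq:L1} and Lemmas \ref{lem:bias} and \ref{lem:sums}, the right side above is at most
\begin{align*}
&(1+\kappa)^2Y(\theta)-\big[(1-2\kappa)(1-\kappa)-2(N+1)\kappa-9\kappa(N+1)(1+2\kappa)\big]\E y+Y_\ell^+\\
&\qquad\le(1+3\kappa)Y(\theta)-\big[1-14(N+1)\kappa\big]\E y+Y_\ell^+ .
\end{align*}
By the choice of $\kappa$, the last bracket is at least $1/2$ and at least $(1+3\kappa)/(1+\varepsilon)$.

Property \eqref{eq:floor} holds initially, and hence in every cycle, including those before $k_0$. Since $\ln(1/\gamma_i)=O(i)$, we have $0\le W_k\le C/\eta_0$. Moreover,
\[
W_{k+1}(\theta_{k+1})-W_{k+1}(\theta_k)\le\sum_{i\ge1}\frac{\ln(1/\gamma_i)}{\eta_i}\,\one\{S_i(\theta_{k+1})\ne S_i(\theta_k)\}.
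\]
By \eqref{eq:shift}, the right side has expectation at most $C\eta_0^{-1}\|\theta_{k+1}-\theta_k\|^\beta\sum_ii\,2^{-\delta i}$. It remains to take $\theta=\theta_k$ in the one-step bound, to sum over $k$, and to multiply by $4^{j_0}$.
\end{proof}

\section{ES-based adaptation of the closed loop}\label{sec:closed}

The cost $J_k(\Delta(t_k))$ is not zero, because the state carries the effect of earlier estimation errors. The factor $1+\varepsilon$ in \eqref{eq:oracle} is what allows us to absorb this effect, for any cycle length and without raising the feedback gain.

\begin{theorem}\label{thm:main}
Consider the loop \eqref{eq:loop} with the cost \eqref{eq:cost}, under Assumptions \ref{as:iss} and \ref{as:smooth} with $s>p/2$. Let $\beta\in(0,1]$ satisfy $\beta<2-p/s$. There are constants $\varepsilon$, $B$ and $C$, depending only on the data and on $\beta$, with the following property. If the estimator with the standard tuning is fed with $J_k/B$, then $z$ is bounded for every outcome of the draws, and for all $z(0)\in\R^n$ and $K\ge1$,
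\begin{equation}\label{eq:main}
\E\int_0^{t_K}\|z\|^2dt\le\alpha^{-2}\Big(V(z(0))+\int_0^{t_K}w\,dt\Big)+C\Big(1+\sum_{k<K}\omega_k^\beta\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar\lambda$ be the largest eigenvalue of $P$, let $D=cp/4+\sup w$, and write $V_k=V(z(t_k))$. Whatever the estimates are, $\dot V\le-\|z\|^2+D\le-V/\bar\lambda+D$. So $z$ is bounded. The set $\{V\le V_*\}$ with $V_*=1+\bar\lambda D$ is forward invariant, and it contains $z(t_k)$ for all
\[
k\ge k_0:=\lceil\bar\lambda\ln(1+V_0)/t_f\rceil .
\]
Since $t_{k_0}$ grows only logarithmically in $V_0$,
\begin{equation}\label{eq:trans}
\int_0^{t_{k_0}}\|z\|^2dt\le V_0+Dt_{k_0}\le\alpha^{-2}V_0+C .
\end{equation}
We may therefore assume $K>k_0$.

For $k\ge k_0$, let $z_\theta$ be the solution on $[t_k,t_{k+1}]$ that starts at $z(t_k)$ with the estimate $\theta$. Then $J_k(\theta)=\|Z_k(\theta)\|^2$, where
\[
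Z_k(\theta)=\big(P^{1/2}z_\theta(t_{k+1}),\ \sqrt\alpha\,z_\theta\big)\in\R^n\times L^2([t_k,t_{k+1}];\R^n).
\]
All these solutions stay in $\{V\le V_*\}$. By Assumption \ref{as:smooth}, the variational equations and Gronwall's inequality, $Z_k$ is $C^s$, and its derivatives up to order $s$ are bounded in terms of the data. Lemma \ref{lem:taylor} gives a constant $B$ such that $J_k(\cdot)/B$ is admissible for all $k\ge k_0$. The function $J_k(\cdot)$ depends on the draws only through $z(t_k)$.

Choose $\lambda>0$ so small that $\varrho=e^{-\lambda t_f}$ satisfies $\varrho(1-\lambda\bar\lambda)\ge\alpha$. Let $\theta_k=\Delta(t_k)$. Along $z_{\theta_k}$, Assumption \ref{as:iss} gives
\[
\dot V\le-\lambda V-(1-\lambda\bar\lambda)\|z\|^2+c\,\omega_k^2+w .
\]
Multiplying by $e^{\lambda(t-t_{k+1})}$ and integrating, we find
\begin{equation}\label{eq:comp}
J_k(\theta_k)\le\varrho V_k+ct_f\omega_k^2+\int_{t_k}^{t_{k+1}}w\,dt .
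\end{equation}
Take $\varepsilon\in(0,1]$ with $1+\varepsilon\le\varrho^{-1/2}$, and note that $\varrho^{-1/2}\le\alpha^{-1}$. The $\omega_k$ are bounded, so $\omega_k^2\le C\omega_k^\beta$. Also $\|\theta_{k+1}-\theta_k\|\le\omega_k$. Inserting \eqref{eq:comp} in \eqref{eq:oracle}, with sums over $k_0\le k<K$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_kJ_k\le\varrho^{1/2}\Big(V_*+\E\sum_kV_{k+1}\Big)+\alpha^{-1}\int_0^{t_K}w\,dt+(C+BC_\varepsilon)\Big(1+\sum_k\omega_k^\beta\Big),
\end{equation}
where $C$ does not depend on $\varepsilon$ or $B$. The left side equals $\E\sum_kV_{k+1}+\alpha\E\int_{t_{k_0}}^{t_K}\|z\|^2dt$. Since $\varrho<1$, the terms $V_{k+1}$ on the right are absorbed by those on the left. Dividing by $\alpha$ and adding \eqref{eq:trans} gives \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
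\item If $\int_0^\infty w\,dt<\infty$ and $\sum_k\omega_k^\beta<\infty$, then almost surely $z\in L^2$ and $z(t)\to0$. This applies in particular to constant parameters.
\item If $s>p$ and $\beta=1$, then \eqref{eq:intro} holds. If moreover $\Delta$ has Lipschitz constant $v$, then
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\|z\|^2dt\le\alpha^{-2}\limsup_{T\to\infty}\frac1T\int_0^Tw\,dt+Cv .
\]
The estimator does not need to know $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\E\int_0^\infty\|z\|^2dt<\infty$. Since $z$ and $\dot z$ are bounded, Barbalat's lemma applies. For the second case, $\sum_{k<K}\omega_k\le\mathrm{Var}_{[0,t_K]}\Delta$, and this is at most $vt_K$ for a Lipschitz $\Delta$.
\end{proof}

For convergence alone, the data need not be known.

\begin{theorem}\label{thm:universal}
Let $s>p/2$, and let $\beta\in(0,1]$ satisfy $\beta<2-p/s$. There is one estimator, depending only on $p$, $s$ and $\beta$, with the following property. Consider any loop that satisfies Assumptions \ref{as:iss} and \ref{as:smooth} with $\int_0^\infty w\,dt<\infty$ and $\sum_k\omega_k^\beta<\infty$, with any $t_f$, $\alpha$ and $z(0)$. If the estimator is fed with the costs \eqref{eq:cost}, then almost surely $z\in L^2$ and $z(t)\to0$.
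\end{theorem}

\begin{proof}
The estimator runs in stages $m=1,2,\dots$. Stage $m$ starts a fresh copy of the algorithm, with the standard tuning and $\varepsilon=1/m$, and feeds it with $J_k/m$. The stage ends when the sum of its costs $J_k$ exceeds $m^2C_{1/m}$.

Fix a loop and $z(0)$. Let $m$ be so large that $m>k_0$, $m\ge B$ and $1+1/m\le\varrho^{-1/2}$. If stage $m$ is reached, it starts at a cycle $k\ge k_0$. Condition on the past at that time, and consider the run in which this stage is never stopped. Inequality \eqref{eq:sum} applies to that run, with $m$ in place of $B$. Since $V_{k+1}\le J_k$ and $\varrho<1$, its expected total cost is at most $C'mC_{1/m}$, where $C'$ depends on neither $m$ nor the past. By Markov's inequality, stage $m$ ends with conditional probability at most $C'/m$.

So almost surely some stage never ends. Then $\sum_kJ_k<\infty$, and we conclude as in Corollary \ref{cor:main}.
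\end{proof}

\section{Limits of performance}\label{sec:limits}

\subsection{The smoothness threshold}

The lower bounds below use the usual device of a hidden bump.

\begin{theorem}\label{thm:limit}
Let $s\le p/2$, and consider loops under Assumptions \ref{as:iss} and \ref{as:smooth} with constant $\Delta$, $w=0$ and $z(0)=0$.
\begin{enumerate}
\item For every $\delta\in(0,1/3)$ and $K\ge1$, some model-free estimator achieves
\[
\E\int_0^{t_K}\|z\|^2dt\le CK^{1-2s/p+4\delta},
\]
where $C$ depends only on the data and on $\delta$.
\item There are $c_0>0$ and a family of scalar loops with common data such that the following holds. For every $K$ and every model-free estimator, even one that observes $z$, some loop of the family has $\E\int_0^{t_K}z^2dt\ge c_0K^{1-2s/p}$.
\item If $s<p/2$, then for every such estimator and every $\varepsilon>0$, some loop of the family has $\int_0^\infty z^2dt=\infty$ with probability at least $1-\varepsilon$.
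\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $\beta=\delta$, the constant depth $\ell=j_0+\lceil(s/p)\log_2K\rceil$, and $\eta_0=2^{-\ell(p/s-2+7\delta)}$. Then \eqref{eq:star} holds, and $\eta_0^{-1}+KY_\ell^+\le CK^{1-2s/p+4\delta}$. The proof of Theorem \ref{thm:main} applies unchanged, with the first bound of Theorem \ref{thm:est} in place of \eqref{eq:oracle}.

For the other parts, fix a smooth $1$-Lipschitz function $\varphi$ supported in $[-1,1]^p$, with $\varphi(0)>0$. For $\Delta\in\D$ and numbers $h_k\in(0,1]$, consider
\[
\dot z=-z+h_k^s\big[\varphi(0)-\varphi\big((\hD-\Delta)/h_k\big)\big],\qquad t_k\le t<t_{k+1}.
\]
The forcing term is at most $\|\Delta-\hD\|$ in absolute value, so Assumption \ref{as:iss} holds with $P=c=1$. Its derivatives in $\hD$ up to order $s$ are bounded independently of $h_k$ and $\Delta$. These loops therefore have common data.

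Fix the $h_k$ and draw $\Delta$ uniformly in $\D$. Run the estimator, with the same random draws, on the auxiliary system $\dot z=-z+h_k^s\varphi(0)$. Its outputs $\hD_k'$ are independent of $\Delta$. The true run agrees with the auxiliary run as long as $\|\hD_k'-\Delta\|_\infty>h_k$, and this condition fails at index $k$ with probability at most $(4h_k)^p$. In the auxiliary run,
\[
z(t)\ge h_k^s\varphi(0)(1-e^{-(t-t_k)})\quad\text{on }[t_k,t_{k+1}],
\]
so cycle $k$ has energy at least $c_1h_k^{2s}$ for some $c_1>0$.

With $h_k=\frac14(2K)^{-1/p}$, the two runs agree for $K$ cycles with probability at least $1/2$. This gives the second part on average over $\Delta$. If $s<p/2$, take $h_k=a(k+1)^{-1/(2s)}$. Then $\sum_kh_k^{2s}=\infty$, while $\sum_k(4h_k)^p\le\varepsilon$ for small $a$. This gives the third part on average over $\Delta$. In both cases Fubini's theorem provides a fixed $\Delta$.
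\end{proof}

\subsection{The cost of parameter drift}

The term $Cv$ in Corollary \ref{cor:main} has the optimal order, even for one linear parameter and a known model.

\begin{theorem}\label{thm:drift}
Let $p=1$ and $0<v\le1/t_f$. There is a known signal $\phi(t)\in\{0,1\}$ with the following property for the loop $\dot z=-z+\phi(t)(\Delta(t)-\hD)$, $z(0)=0$. For every estimator that knows this model, observes $z$, and holds $\hD$ constant during each cycle, there is a $v$-Lipschitz $\Delta(\cdot)$ such that
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^Tz^2dt\ge c_0v ,
\]
where $c_0>0$ depends only on $t_f$.
\end{theorem}

\begin{proof}
Let $\phi=1$ on every $m$-th cycle, where $m=1+\lceil1/(2vt_f)\rceil$, and let $\phi=0$ otherwise. On these active cycles let $\Delta$ take independent values, uniform in $\{0,1/2\}$, and interpolate linearly in between. Then $\Delta$ is $v$-Lipschitz. On an active cycle $k$, its value is independent of $(z(t_k),\hD_k)$ and has variance $1/16$. Hence $\E z(t)^2\ge\frac1{16}(1-e^{-(t-t_k)})^2$ on that cycle. As $mt_f\le3/v$, the claim holds on average over $\Delta(\cdot)$. Since $|z|\le1/2$, the reverse Fatou lemma gives a fixed path.
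\end{proof}

\section{Mechatronic Example}\label{sec:ex}

Consider the two-link manipulator of \cite{BX}, with joint angles $q$ and torques $u$. We allow a full time-varying gravity error, and we add friction of unknown size and shape:
\[
\ddot q=H^{-1}(q)\Big(u-C(q,\dot q)\dot q-G(q)-\begin{bmatrix}a_1\tanh(b_1\dot q_1)\\a_2\tanh(b_2\dot q_2)\end{bmatrix}\Big)+E\,G(q)+d(t).
\]
The vector $\Delta(t)$ consists of the four entries of $E$ and of $a_1,a_2,b_1,b_2$, each in a known interval. Thus $p=8$, and $b_1,b_2$ enter nonlinearly. The functions $H^{-1}$ and $G$ are smooth and bounded. Hence \eqref{eq:lip} holds with $L=L_0(1+\|\dot q\|^2)^{1/2}$ for some $L_0$, and Assumption \ref{as:smooth} holds with $s=9$.

With the feedback \eqref{eq:ctrl}, inequality \eqref{eq:intro} holds for every reference with bounded $q_d$ and $\dot q_d$. If $\Delta$ has bounded variation and $d$ is bounded and square integrable, the position and velocity errors tend to zero almost surely. This includes the sigmoid reference of \cite{BX}, followed once for all $t\ge0$. That reference tends to a constant, so it is not persistently exciting for these eight parameters.

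\section{Conclusion}\label{sec:con}

For loops with a quadratic ISS inequality and more than $p/2$ derivatives, one cost value per cycle is enough for global tracking with an $L^2$ bound and without excitation. The disturbance attenuation level certified for known parameters is retained, up to an arbitrarily small loss and an additive term. With fewer than $p/2$ derivatives, no model-free estimator updated once per cycle ensures finite energy.

These results describe what is achievable, and the estimator is not tuned for practice. For fixed $p$ and $s$ it handles a number of cells polynomial in $k$, but its constants are very large. Two cases remain open: whether the energy can be kept finite at $s=p/2$, and whether $\beta=1$ is possible for $p/2<s\le p$. Other questions concern noisy cost measurements, and disturbances that react to the current dither.

\begin{thebibliography}{99}

\bibitem{AAGO} C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak, ``Hannan consistency in on-line learning in case of unbounded losses under partial monitoring,'' in \emph{Algorithmic Learning Theory}, 2006.

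\bibitem{Ar} S.~Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, 1998.

\bibitem{BFX} M.~Benosman, A.-M.~Farahmand, and M.~Xia, ``Learning-based modular indirect adaptive control for a class of nonlinear systems,'' arXiv:1509.07860.

\bibitem{BX} M.~Benosman and M.~Xia, ``Extremum seeking-based indirect adaptive control for nonlinear systems with state and time-dependent uncertainties,'' arXiv:1507.05120.

\bibitem{CGGG} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz, ``Algorithmic chaining and the role of partial feedback in online nonparametric learning,'' in \emph{Conference on Learning Theory}, 2017; arXiv:1702.08211.

\bibitem{DV} J.~Dunagan and S.~Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.

\bibitem{HW} M.~Herbster and M.~K.~Warmuth, ``Tracking the best linear predictor,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.

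\bibitem{IS} P.~A.~Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{IHSY} S.~Ito, S.~Hirahara, T.~Soma, and Y.~Yoshida, ``Tight first- and second-order regret bounds for adversarial linear bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Kl} R.~Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{Advances in Neural Information Processing Systems}, 2004.

\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{KW} M.~Krsti\'c and H.-H.~Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, 2000.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}. Springer, 1977.

\bibitem{LWS} Y.~Liu, Y.~Wang, and A.~Singh, ``Smooth bandit optimization: generalization to H\"older space,'' in \emph{Artificial Intelligence and Statistics}, 2021.

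\bibitem{LAS} A.-P.~Loh, A.~M.~Annaswamy, and F.~P.~Skantze, ``Adaptation in the presence of a general nonlinear parameterization: an error model approach,'' \emph{IEEE Trans. Automat. Control}, vol.~44, 1999.

\bibitem{LST} T.~Lykouris, K.~Sridharan, and \'E.~Tardos, ``Small-loss bounds for online learning with partial information,'' in \emph{Conference on Learning Theory}, 2018; arXiv:1711.03639.

\bibitem{TPL} I.~Tyukin, D.~Prokhorov, and C.~van Leeuwen, ``Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization,'' \emph{IEEE Trans. Automat. Control}, vol.~52, 2007.

\bibitem{YDK} C.~T.~Yilmaz, M.~Diagne, and M.~Krsti\'c, ``Perfect tracking of time-varying optimum by extremum seeking,'' arXiv:2402.14178.

\bibitem{ZQSJ} Y.-J.~Zhang, H.~Qiu, J.~Scarlett, and K.~Jamieson, ``Near-optimal regret in adversarial kernel bandits,'' arXiv:2605.26585.

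\end{thebibliography}

\end{document}
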